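# THE GROWTH OF THE BAYES FACTOR FOR TESTING NORMALITY AGAINST AN INFINITE-DIMENSIONAL EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

We determine how fast the goodness-of-fit Bayes factor $B_n$ of Verdinelli and Wasserman accumulates evidence about a normal model. The alternative is built from a Legendre series with independent normal coefficients of standard deviation $\tau/c_j$. We assume only that $c_j$ grows at least as fast as $j^k$ for some $k>1$, and we allow an unknown mean and variance with the usual improper prior. Suppose the data are normal, $\tau$ is fixed and $c_j=j^k$. With known mean and variance, $\log B_n$ is almost surely of order $n^{1/(2k)}$. With unknown mean and variance the exponent changes: the exact order is $n^{4/(10k-1)}$ for $k>5/2$, and $\log B_n=n^{1/(2k+1)+o(1)}$ for $1<k\le5/2$. If $\tau$ has a half-normal prior instead, then $B_n/\sqrt n$ has an explicit limit law. Finally, we find the exact exponential rate of $B_n$ under every nondegenerate alternative.

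*AMS subject classifications.* Primary 62F15, 62G10; secondary 62G20.

*Key words and phrases.* Bayes factor, composite null hypothesis, Gaussian process prior, invariance, small ball probability.

## 1. Introduction.

Unlike a significance test, a Bayes factor can report evidence in favor of a parametric model. To interpret such a report one should know how much evidence to expect when the model is true, and which features of the prior determine that amount. This paper answers these questions for the test of normality of Verdinelli and Wasserman (1998).

Their alternative perturbs the normal density by the exponential of a random Legendre series, whose $j$th coefficient is $N(0,\tau^2/c_j^2)$. The test they implement has a flat prior on $\theta=(\mu,\log\sigma)$, a half-normal prior on $\tau$ and $c_j=2^j$. Their Theorem 8.1 concerns a simpler test, in which $\theta$ and $\tau$ are fixed and $c_j=j^k$ with $k>8$. It states that $B_n\to\infty$ in probability under the null, and that $B_n\to0$ exponentially under alternatives belonging to the exponential family. Their Corollary 8.1 covers geometric $c_j$.

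Later work is of three kinds. The first treats point nulls and fixed alternatives for general priors [Dass and Lee (2004), Walker, Damien and Lenk (2004); see also Flynn, Larsson and Ramdas (2027)]. In particular, it is known that $k>8$ is unnecessary for consistency when $\theta$ is fixed. The second gives sufficient conditions for consistency under a composite null with proper priors [Ghosal, Lember and van der Vaart (2008), McVinish, Rousseau and Mengersen (2009)]. These results, which are the closest to ours, bound $B_n$ from one side. The third obtains rates in other problems. Choi and Rousseau (2015) consider partially linear regression, and Aerts, Claeskens and Hart (2004) find root-$n$ limit laws for a BIC approximation to the posterior probability of a null model. To our knowledge, the order of $B_n$ under the composite null has not been found for the present model, with or without a prior on $\tau$.

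We show that, for fixed $\tau$ and $c_j=j^k$, the two unknown parameters change the power of $n$ in $\log B_n$. For $k>5/2$, which includes the range of the original theorem, the order drops from $n^{1/(2k)}$ to exactly $n^{4/(10k-1)}$. For $1<k\le5/2$ the exponent is $1/(2k+1)$; in this range we do not determine factors of size $n^{o(1)}$. With the half-normal prior on $\tau$, and with any $c_j$ growing at least like $j^k$ for some $k>1$, the Bayes factor itself is only of order $\sqrt n$. We find its limit law.

The exponents have a simple heuristic explanation. Under the alternative, $\sigma$ acts as a smoothing parameter. A large $\sigma$ squeezes the transformed data into an interval of length about $1/\sigma$, which reduces the complexity penalty to $n^{1/(2k)}\sigma^{-1+1/(2k)}$. The series must then produce a narrow normal peak, at a cost in log prior probability of about $\sigma^{\min(4,2k-1)}$. Balancing the two gives the rates. Most of the work lies in proving that no other location or scale does better.

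Trade-offs of this sort are known for deliberately rescaled Gaussian priors [van der Vaart and van Zanten (2007)], and the exponent $1/(2k+1)$ has a counterpart in empirical Bayes scaling in white noise [Szabó, van der Vaart and van Zanten (2013)]. The order $n^{1/(2k)}$ for known $\theta$ is the one suggested by the small ball theory of van der Vaart and van Zanten (2008) and Castillo (2008). We include it for comparison.

Section 2 describes the model and Section 3 gives some identities for the Bayes factor. The main theorem is stated and proved in Section 4. Section 5 contains a discussion. Estimates for Legendre series are proved in the Appendix.

## 2. The model and the prior.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For continuous $w$ on $[0,1]$, let $G_w$ be the distribution with density $g_w=e^w/\int_0^1e^w$. Let $Q_w$ be the distribution on the line with density $q_w(x)=\varphi(x)g_w(\Phi(x))$. The model is

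$$Y_i=\mu+\sigma X_i,\qquad X_1,\dots,X_n\ \text{i.i.d. } Q_w,$$

and the null hypothesis is $w=0$. We consider two versions.

When *$\theta$ is known*, $(\mu,\sigma)=(0,1)$ and the null family is $\mathscr F=\{N(0,1)\}$. After the transformation $\Phi$ this is the problem of testing uniformity. When *$\theta$ is unknown*, $\mathscr F$ is the family of all normal distributions, and $(\mu,\sigma)$ has the prior $d\mu\,d\sigma/\sigma$ under both hypotheses.

Let $\phi_0\equiv1,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Under the alternative, $w$ is distributed, independently of $\theta$, as

$$W=\sum_{j\ge1}\psi_j\phi_j,\qquad \psi_j\sim N(0,\tau^2/c_j^2)\ \text{independently, given }\tau .$$

Throughout we assume that

$$0<c_j<\infty\quad\text{and}\quad \inf_j c_j/j^k>0\quad\text{for some }k>1. \tag{1}$$

Since $\phi_j(1)^2=2j+1$, the series diverges at the endpoints if $c_j=j^k$ with $k\le1$.

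Either $\tau>0$ is *fixed*, or it has a *hyperprior*. By the latter we mean a bounded density $p_\tau$ on $[0,\infty)$ that is continuous and positive at $0$ and has finite moments of all orders. The half-normal is an example. We write $\pi_\tau$ for the law of $W$ given $\tau$, and $\pi$ for the whole prior.

Fix $\rho$ with $0<\rho<\min(k-1,2)$ and $\rho\ne3/2$, and put

$$[w]=\sup_{u\ne u'}\frac{|w(u)-w(u')|}{|u-u'|^{\rho/2}}.$$

The letters $c,C$ denote positive constants that may depend on the prior and on $\rho$, and may change from line to line. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for large $n$. Standard facts about Gaussian measures are taken from Bogachev (1998).

LEMMA 2.1. *The process $W$ has continuous paths, and $\pi_\tau([W]>\tau R)\le Ce^{-cR^2}$ for all $\tau,R>0$, with constants free of $\tau$.*

The proof is in the Appendix.

## 3. The Bayes factor.

Let $M_n(w)$ be the likelihood of $w$, integrated over $\theta$ if $\theta$ is unknown. Put $\Lambda_n(w)=M_n(w)/M_n(0)$. The Bayes factor in favor of the null is given by

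$$B_n^{-1}=\int\Lambda_n(w)\,\pi(dw).$$

Let $\Pi(\cdot|Y)$ be the posterior under the alternative, and let $X=(Y-\mu)/\sigma\in\mathbb R^n$. Put $S^2=n^{-1}\sum(Y_i-\bar Y)^2$ and $z_i=(Y_i-\bar Y)/S$. Let $G_{m,s}$, with density $g_{m,s}$, be the image of $N(m,s^2)$ under $\Phi$. We write $E_0$ for expectation when the data are standard normal.

The next lemma rests on the classical relation between Haar priors and maximal invariants; see Berger, Pericchi and Varshavsky (1998).

LEMMA 3.1. (a) *For every Borel set $A\subset\mathbb R^n$ and every event $H$ concerning $(\tau,W)$,*

$$E_0\big[B_n^{-1}\Pi(X\in A,\,H\,|\,Y)\big]=E_\pi\big[Q_W^n(A)1_H\big].$$

(b) *If $\theta$ is unknown, then $\Lambda_n(w)=E\prod_ig_w(\Phi(a+bz_i))$. Here the expectation is over $(a,b)$, distributed as $(\bar Y,S)$ for a standard normal sample. In particular, $\Lambda_n(w)=E_0[\prod_ig_w(\Phi(Y_i))\,|\,z]$.*

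(c) *We have $E_0\Lambda_n(w)^{-1}\le(\int g_{m,s}^2/g_w)^n$. This holds for every $(m,s)$ if $\theta$ is unknown, and for $(m,s)=(0,1)$ if $\theta$ is known.*

PROOF. For known $\theta$, (a) and (c) are immediate. Let $\theta$ be unknown. In the coordinates $x=a+bz$, Lebesgue measure on $\mathbb R^n$ is $b^{n-2}\,da\,db\,dz$, where $dz$ is a multiple of surface measure on the sphere of standardized vectors. The substitution $a=(\bar Y-\mu)/\sigma$, $b=S/\sigma$ gives $X=a+bz$ and

$$M_n(w)=S^{1-n}f_w(z),\qquad f_w(z)=\iint\prod_iq_w(a+bz_i)\,b^{n-2}\,da\,db. \tag{2}$$

Thus $f_w$ is the density of $z$ under $Q_w^n$, and $\Lambda_n(w)=f_w(z)/f_0(z)$.

For (a), insert the indicator of $a+bz\in A$ in (2) and integrate over $z$ and the prior. Part (b) holds because $(\bar Y,S)$ and $z$ are independent in normal samples. For (c), note that $E_0\Lambda_n(w)^{-1}=\int f_0^2/f_w$, that $f_0$ is the density of $z$ under every normal distribution, and that the $\chi^2$ divergence does not increase on passing to a statistic. □

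When $\theta$ is unknown, $B_n$ depends only on $z$ and the posterior is equivariant. Hence we may always take the data to be standard normal under the null.

## 4. Rates of consistency.

Let $Y_1,Y_2,\dots$ be i.i.d. from $P$, and let $D$ denote Kullback–Leibler divergence.

THEOREM 4.1. *Assume* (1).

(i) *Let $\theta$ be known or unknown, and let $\tau$ be fixed or have a hyperprior. For every $P$ that is not a point mass, almost surely,*

$$-\frac1n\log B_n\to\inf_{N\in\mathscr F}D(P\|N).$$

*The limit lies in $(0,\infty]$ whenever $P\notin\mathscr F$.*

(ii) *Let $P\in\mathscr F$, let $\tau$ be fixed and let $c_j=j^k$. Then, almost surely,*

$$\begin{aligned}
\log B_n&\asymp n^{1/(2k)}&&\text{if $\theta$ is known and }k>1,\\
\log B_n&\asymp n^{4/(10k-1)}&&\text{if $\theta$ is unknown and }k>5/2,\\
\log B_n&=n^{1/(2k+1)+o(1)}&&\text{if $\theta$ is unknown and }1<k\le5/2.
\end{aligned}$$

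(iii) *Let $P\in\mathscr F$ and let $\tau$ have a hyperprior. Then $B_n\to\infty$ almost surely, and*

$$\frac{\sqrt n}{B_n}\ \xrightarrow{d}\ p_\tau(0)\int_0^\infty\prod_{j\ge1}\left[(1+t^2\nu_j)^{-1/2}\exp\left\{\frac{t^2\nu_jZ_j^2}{2(1+t^2\nu_j)}\right\}\right]dt. \tag{3}$$

*The limit is almost surely positive and finite. The $Z_j$ are independent standard normals, and the $\nu_j$ are the eigenvalues of the covariance operator of $W^\perp$ under $\pi_1$. If $\theta$ is known, $w^\perp=w$, so that $\nu_j=c_j^{-2}$. If $\theta$ is unknown, $w^\perp$ is the projection of $w$ in $L^2[0,1]$ onto the orthogonal complement of $1$, $\Phi^{-1}$ and $(\Phi^{-1})^2$.*

Case (i) adapts familiar arguments to the improper prior and to arbitrary $P$. Cases (ii) and (iii) with unknown $\theta$ are the main contribution.

### 4.1. *The exponent under the alternative.*

PROOF OF CASE (i) OF THEOREM 4.1. Let $\theta$ be unknown and call the infimum $D^*$. If $P$ has finite variance, the empirical distribution of the $z_i$ converges weakly, almost surely, to the standardized version $P^*$ of $P$.

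If the variance is infinite, the same holds with $P^*$ the point mass at $0$. Indeed, $\overline{Y^2}\to\infty$, and for every $K$,

$$|\bar Y|\le K+\big(\overline{Y^2}\cdot n^{-1}\#\{i:|Y_i|>K\}\big)^{1/2}.$$

Hence $S\to\infty$ and $\bar Y/S\to0$.

In both cases $D^*=D(P^*\|N(0,1))$. In the first, the closest normal has the mean and variance of $P$. In the second, both sides are infinite, since a finite divergence from a normal implies a finite variance. In particular, $D^*>0$ for $P\notin\mathscr F$.

Fix $\delta>0$ and a continuous $w_0$ with $\int w_0=0$. The Cameron–Martin space of $\pi_\tau$ contains all centered polynomials, so $\pi(\|W-w_0\|_\infty<\delta)>0$. Also $\Phi(a+bx)\to\Phi(x)$ uniformly in $x$ as $(a,b)\to(0,1)$. By Lemma 3.1(b), for large $n$ and all $w$ with $\|w-w_0\|_\infty<\delta$,

$$\Lambda_n(w)\ge\tfrac12\exp\Big\{\sum_i\log g_{w_0}(\Phi(z_i))-3n\delta\Big\}.$$

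Therefore $\liminf n^{-1}\log B_n^{-1}\ge\int w_0\circ\Phi\,dP^*-\log\int_0^1 e^{w_0}$. By the Donsker–Varadhan formula [Dupuis and Ellis (1997), Lemma 1.4.3], the supremum of the right side over $w_0$ is $D^*$.

For the reverse inequality we may assume $D^*<\infty$. Then $P$ has a density $p$ and a finite variance $v$, and $\log p(Y_1)$ is integrable. Put $\bar M_n=\int M_n(w)\pi(dw)$, so that $\int\bar M_{n+1}\,dy_{n+1}=\bar M_n$. By (2), $\bar M_2<\infty$, since $z$ takes only two values when $n=2$.

Given $Y_1,Y_2$, the sequence $\bar M_n/\prod_{i\le n}p(Y_i)$ is thus a nonnegative supermartingale, and so it is almost surely bounded. Direct integration gives

$$M_n(0)=\tfrac12n^{-1/2}\,\Gamma\big(\tfrac{n-1}2\big)\,(\pi nS^2)^{-(n-1)/2}.$$

By Stirling's formula, $\limsup n^{-1}\log B_n^{-1}\le\int p\log p+\frac12\log(2\pi ev)=D^*$.

For known $\theta$ the same two steps apply with $z_i=Y_i$, $(a,b)=(0,1)$, $P^*=P$ and $M_n(0)=\prod\varphi(Y_i)$. □

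### 4.2. *The null rate with a fixed smoothing parameter.*

In this subsection $\tau$ is fixed and $c_j=j^k$. For $f=\sum f_j\phi_j$ put $\|f\|_k^2=\sum_{j\ge1}j^{2k}f_j^2$. The Cameron–Martin norm of a centered $f$ is then $\|f\|_k/\tau$. Let

$$q=\lceil k\rceil,\qquad \kappa=\min(2\rho+1,4),\qquad \Delta_h^2w(u)=w(u+h)-2w(u)+w(u-h).$$

We need three lemmas. The first is proved in the Appendix.

LEMMA 4.1. (a) *Let $0<\delta\le u_0\le1$. Suppose $f\in C^q[0,1]$ vanishes outside a subinterval of $[0,u_0]$ of length at most $C\delta$, and that $|f|\le C$ and $|f^{(q)}|\le C\delta^{-q}$. Then $\|f\|_k^2\le C'u_0^k\delta^{1-2k}$.*

(b) *If $0<u\le3/5$ and $0\le h\le u/2$, then $\operatorname{Var}\Delta_h^2W(u)\le C(h/u)^\kappa u^\rho$.*

(c) *Let $t>0$, and let $J$ be $[0,1]$ or a subinterval of $[1/4,3/4]$. With $F=C\{\log(2+t)+|J|t^{1/(2k)}\}$, we have $\pi(t\int_JW^2\le F)\ge e^{-F}$.*

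The second lemma controls the probabilities of many small intervals at once, without linearizing the exponential.

LEMMA 4.2. *Let $I_0,\dots,I_r$ be the middle thirds of nonoverlapping intervals of length $\delta$ in $[0,u_0]$. Then the vector $(\log\{G_W(I_i)/G_W(I_0)\})_{1\le i\le r}$ has a Lebesgue density bounded by $(Cu_0^k\delta^{1-2k})^{r/2}$.*

PROOF. Rescale a fixed smooth bump to obtain functions $b_1,\dots,b_r$ such that $b_i=1$ on $I_i$ and $b_i=0$ outside the $i$th interval. Let $\Gamma$ be the Cameron–Martin Gram matrix of the functions $b_i-\int b_i$. Projecting onto their span gives

$$W=W'+\sum_i\xi_i\Big(b_i-\int b_i\Big),$$

where $\xi\sim N(0,\Gamma^{-1})$ is independent of $W'$. The $i$th log ratio is exactly $\xi_i$ plus a function of $W'$. The joint density is therefore at most $(\det\Gamma)^{1/2}\le\prod_i\|b_i\|_k/\tau$, by Hadamard's inequality. Now apply Lemma 4.1(a). □

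For an integer $L\ge1$ let

$$d_L(Q,Q')=\sup\sum_{i=1}^L|Q(I_i)-Q'(I_i)|,$$

where the supremum is over disjoint intervals. This distance is unchanged by continuous strictly increasing transformations. It is at most twice the largest discrepancy over unions of $L$ intervals, a class of VC dimension $2L$.

Over a class of VC dimension $V$, the largest discrepancy between a distribution and its empirical version has mean at most $C\sqrt{V/n}$. It exceeds its mean by $t$ with probability at most $e^{-2nt^2}$ [Devroye and Lugosi (2001), Chapters 2–4]. Write $\mathbb P_x$ for the empirical distribution of $x\in\mathbb R^n$. Then there is a universal $C_0$ such that

$$Q^n\big\{x:d_L(\mathbb P_x,Q)\ge C_0\sqrt{L/n}\big\}\le e^{-L}\quad\text{for all }Q,L,n. \tag{4}$$

The third lemma says which normal distributions the prior can imitate. With $(m,s)$ we associate

$$u_0=\Phi(-|m|),\qquad\lambda=s(1+|m|),\qquad\ell=\min(\lambda,1).$$

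LEMMA 4.3. *Let $n$ be large, $n^{1/(4k)}\le L\le n^{1/2}$ and $\varepsilon=2C_0\sqrt{L/n}$. Outside an event of prior probability at most $e^{-cL}$, every $(m,s)$ with $d_L(G_W,G_{m,s})\le\varepsilon$ satisfies*

$$Lu_0^\rho\ell^\kappa\ge ce^{c\lambda} \tag{5}$$

*and*

$$n\le C_1L^{2k}u_0^{1-k}\ell^{1-2k}(1+\lambda)^2. \tag{6}$$

*The constants do not depend on $L$ or $n$.*

PROOF. The prior is invariant under $u\mapsto1-u$, so it suffices to treat $m\le0$. We use the fact that $\varphi(x)/\{(1+|x|)\Phi(x)\}$ lies between positive constants for $x\le0$. Note also that $\varepsilon\le Cn^{-1/4}$.

Outside an event of probability $e^{-cL}$,

$$[W]\le\sqrt L,\qquad|\Delta_h^2W(u)|\le\{L(h/u)^\kappa u^\rho\}^{1/2}+\tfrac12 \tag{7}$$

for all $0<u\le3/5$ and $0\le h\le u/2$. The first bound follows from Lemma 2.1.

For the second, take a grid of mesh $1/(5\lceil n^{2/\rho}\rceil)$. Its size is polynomial in $n$, so Lemma 4.1(b) and a union bound give the inequality on the grid without the term $1/2$. Rounding $u$ up and $h$ down to the grid does not increase $(h/u)^\kappa u^\rho$, because $\kappa>\rho$. It changes $\Delta_h^2W(u)$ by at most $4\sqrt L/n\le1/2$. This proves (7).

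*Proof of* (5). Assume (7) and $d_L(G_W,G_{m,s})\le\varepsilon$. Put $u_1=\Phi(m-s)$, so that $G_W[0,u_1]\ge\Phi(-1)-\varepsilon\ge0.15$. If $L(20u_1)^\rho\le1$, then $W$ oscillates by at most $1$ on $[0,20u_1]$. This would give $G_W[0,20u_1]\ge20e^{-1}(0.15)>1$. Hence $Lu_1^\rho\ge c$. Since

$$\log(u_0/u_1)=\int_{m-s}^m\varphi/\Phi\ge c\lambda,$$

we obtain $Lu_0^\rho\ge ce^{c\lambda}$. This proves (5) for $\lambda\ge\lambda_0$, where $\lambda_0>0$ is any fixed number.

Now let $\lambda<\lambda_0\le1$. The interval $I=\Phi([m-s,m+s])$ contains $u_0$ and has length $h\le2es\varphi(m)\le C\lambda u_0$. Choose $\lambda_0$ so that $h\le u_0/5$. Then every $u\in I$ satisfies $0.8u_0\le u\le1.2u_0\le3/5$ and $h\le u/2$. Also $G_W(I)\ge0.6$.

If $|\Delta_h^2W|\le1$ throughout $I$, then

$$g_W(u)\le e^{1/2}\{g_W(u-h)+g_W(u+h)\}/2,\qquad u\in I.$$

Integrating over $I$ gives $0.6\le e^{1/2}(0.4)/2$, which is false. So (7) forces $L(h/u)^\kappa u^\rho\ge1/4$ for some $u\in I$. Hence $L\lambda^\kappa u_0^\rho\ge c$, which completes the proof of (5).

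*Proof of* (6). Let $\mathcal K$ be the set of pairs with $m\le0$ that satisfy (5) but not (6). By (5), these pairs have $\lambda\le C\log n$, $|m|\le C\log n$ and $s\ge n^{-C}$. So $\mathcal K$ contains an $\varepsilon$-net of at most $n^C$ points for the $L^1$ distance between normal densities, and hence for $d_L$. It is enough to prove that, if $C_1$ is large,

$$\pi\{d_L(G_W,G_{m,s})\le2\varepsilon\}\le e^{-L}\quad\text{for each }(m,s)\in\mathcal K. \tag{8}$$

Put $t=\ell/(1+|m|)\le s$ and $J=\Phi([m-t,m])\subset[0,u_0]$. For $x\in[m-t,m]$, both $\varphi(x)/\varphi(m)$ and $\varphi((x-m)/s)$ lie between positive constants. Thus $|J|\ge ct\varphi(m)\ge c\ell u_0$, and $g_{m,s}\ge c/\{s\varphi(m)\}$ on $J$. Divide $J$ into $L$ cells of length $\delta=|J|/L$, with middle thirds $I_i$. Then

$$p_i:=G_{m,s}(I_i)\ge\frac{ct}{sL}\ge\frac c{(1+\lambda)L}.$$

On the event in (8), at least $L/2$ indices have $|G_W(I_i)-p_i|\le4\varepsilon/L$. Since $(1+\lambda)\varepsilon\to0$ uniformly on $\mathcal K$, these indices satisfy

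$$|\log\{G_W(I_i)/p_i\}|\le C(1+\lambda)\varepsilon.$$

There are at most $2^L$ ways to choose $r+1=\lceil L/2\rceil$ indices. By Lemma 4.2, the probability in (8) is at most

$$2^L\big\{C(1+\lambda)^2\varepsilon^2u_0^k\delta^{1-2k}\big\}^{r/2}\le2^L\big\{C(1+\lambda)^2L^{2k}u_0^{1-k}\ell^{1-2k}/n\big\}^{r/2}\le2^L(C/C_1)^{r/2}.$$

This is at most $e^{-L}$ when $C_1$ is large. □

PROOF OF CASE (ii) OF THEOREM 4.1. *Lower bounds.* Let $L=L_n$ be as in Lemma 4.3. Let $T_n$ be a set containing no pair $(m,s)$ that satisfies both (5) and (6). We claim that, almost surely, for large $n$,

$$B_n^{-1}\,\Pi\big\{(-\mu/\sigma,1/\sigma)\in T_n\,\big|\,Y\big\}\le e^{-cL}, \tag{9}$$

where $c$ does not depend on the choice of $L_n$.

Let $A$ be the set of $x$ with $d_L(\mathbb P_x,N(m,s^2))<\varepsilon/2$ for some $(m,s)\in T_n$. Outside the exceptional event of Lemma 4.3, $x\in A$ implies $d_L(\mathbb P_x,Q_W)\ge\varepsilon/2$. So (4) gives $E_\pi Q_W^n(A)\le e^{-cL}+e^{-L}$. By Lemma 3.1(a), Markov's inequality and the Borel–Cantelli lemma, $B_n^{-1}\Pi(X\in A|Y)\le e^{-cL}$ eventually, with a smaller $c$.

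By (4) again, $d_L(\mathbb P_Y,N(0,1))<\varepsilon/2$ eventually. When this holds, $(-\mu/\sigma,1/\sigma)\in T_n$ implies $X\in A$. This proves (9).

If $\theta$ is known, take $T_n=\{(0,1)\}$ and $L=\lceil an^{1/(2k)}\rceil$. For small $a>0$, (6) fails, and (9) gives $\log B_n\ge cL$.

If $\theta$ is unknown, put $\omega=(k-1)/\rho>1$. By (5), $u_0^{1-k}\le C(L\ell^\kappa)^\omega e^{-c\lambda}$. So (5) and (6) together imply

$$n\le CL^{2k+\omega}\ell^{\kappa\omega-(2k-1)}. \tag{10}$$

Suppose $k\le5/2$. Then $\kappa=2\rho+1$, and the exponent of $\ell$ in (10) is $\omega-1>0$. For $L=\lceil an^{1/(2k+\omega)}\rceil$ with $a$ small, no pair satisfies (10). We may then take $T_n$ to be the whole half-plane, and (9) gives $\log B_n\ge cn^{1/(2k+\omega)}$. Let $\rho\uparrow k-1$, so that $\omega\downarrow1$.

Suppose $k>5/2$. Choose $\rho$ with $4(k-1)/(2k-1)<\rho<\min(k-1,2)$. Then $\rho>3/2$, $\kappa=4$ and $\eta=(2k-1)/4-\omega>0$. From (5) and (10),

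$$c\le Lu_0^\rho\ell^4\le L\ell^4\le C\big(L^{(10k-1)/4}/n\big)^{1/\eta}. \tag{11}$$

This is impossible for $L=\lceil an^{4/(10k-1)}\rceil$ with $a$ small. Again (9) gives $\log B_n\ge cL$.

*Upper bounds.* Almost surely $B_n\le n^2E_0B_n$ for large $n$, so we bound the mean. By Jensen's inequality and Lemma 3.1(c), for any set $\mathcal W$ of positive prior probability,

$$E_0B_n\le\pi(\mathcal W)^{-1}\sup_{w\in\mathcal W}\Big(\int g_{0,s}^2/g_w\Big)^n. \tag{12}$$

Here $s=1$ if $\theta$ is known, and $s$ is at our disposal otherwise.

Fix $K$ with $\pi(\|W\|_\infty\le K)\ge1/2$. For any density $g$ and any $V$ with $\|V\|_\infty\le K$,

$$\int ge^V\int ge^{-V}=\iint g(u)g(u')\cosh\{V(u)-V(u')\}\,du\,du'\le1+C\int gV^2. \tag{13}$$

We use two facts about the centered Gaussian measure $\pi$. The correlation inequality [Royen (2014)] says that $\pi(\mathcal S\cap\mathcal S')\ge\pi(\mathcal S)\pi(\mathcal S')$ for closed symmetric convex sets. The Cameron–Martin formula gives $\pi(w+\mathcal S)\ge e^{-\|w\|_k^2/(2\tau^2)}\pi(\mathcal S)$ for centered $w$ and symmetric $\mathcal S$.

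If $\theta$ is known, take $\mathcal W=\{w:\|w\|_\infty\le K,\ n\int w^2\le F\}$, with $F\le Cn^{1/(2k)}$ from Lemma 4.1(c). Then $\pi(\mathcal W)\ge e^{-F}/2$. By (12) and (13), $\log E_0B_n\le Cn^{1/(2k)}$.

If $\theta$ is unknown, choose

$$(s,r)=\begin{cases}(n^{-1/(10k-1)},\ 1/4),&k>5/2,\\ (n^{-1/(4k^2-1)},\ s\log n),&k\le5/2.\end{cases}$$

For large $n$ we have $s\log n\le r\le1/4$. Write $x=\Phi^{-1}(u)$ and

$$g(u)=g_{0,s}(u)=s^{-1}\exp\{-(s^{-2}-1)x^2/2\}.$$

Let $\chi$ be a smooth function with $\chi(t)=t^2$ for $|t|\le1$, $1\le\chi(t)\le t^2$ for $|t|\ge1$, and $\chi(t)=2$ for $|t|\ge2$. Put

$$w^*(u)=-\tfrac12(s^{-2}-1)r^2\chi(x/r),\qquad\tilde g=s^{-1}e^{w^*}.$$

Then $\tilde g=g$ for $|x|\le s\log n$, and $g\le\tilde g\le1/n$ elsewhere. Lemma 4.1(a), applied to $\chi(x/r)-2$, gives $\|w^*\|_k^2\le Cs^{-4}r^{5-2k}$. For $\|V\|_\infty\le K$, (13) gives

$$\int\frac{g^2}{g_{w^*+V}}=\int\tilde ge^V\int\frac{g^2}{\tilde g}e^{-V}\le1+C\int gV^2+\frac Cn. \tag{14}$$

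The intervals $J_i=\Phi([is,(i+1)s])$, $|i|\le1+\log n$, cover the set $|x|\le s\log n$. They lie in $[1/4,3/4]$, they have length at most $s$, and $g\le Cs^{-1}e^{-|i|}$ on $J_i$. Let $F_i$ be the number in Lemma 4.1(c) for $J_i$ and $t_i=ns^{-1}e^{-|i|}$. Then

$$F:=\sum_iF_i\le C\{\log^2n+s(n/s)^{1/(2k)}\}.$$

Let $\mathcal S$ be the set of $V$ with $\|V\|_\infty\le K$ and $t_i\int_{J_i}V^2\le F_i$ for all $i$. The correlation inequality gives $\pi(\mathcal S)\ge e^{-F}/2$. On $\mathcal S$ we have $n\int gV^2\le CF+K^2$. Take $\mathcal W=w^*-\int w^*+\mathcal S$ in (12) and use (14). This yields

$$\log E_0B_n\le C\big\{\log^2n+n^{1/(2k)}s^{1-1/(2k)}+s^{-4}r^{5-2k}\big\}.$$

The right side is $O(n^{4/(10k-1)})$ for $k>5/2$, and $O(n^{1/(2k+1)}(\log n)^{5-2k})$ for $k\le5/2$. □

### 4.3. *The null limit under a hyperprior.*

We return to general $c_j$ satisfying (1). The first lemma will show that only values of $\tau$ of order $n^{-1/2}$ matter, and the second deals with those values. Put $d(w)=\inf_{m,s}d_1(G_w,G_{m,s})$.

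LEMMA 4.4. *There are constants $C$ and $b$ such that, for all $\varepsilon,\tau>0$,*

$$\pi_\tau\{d(W)<\varepsilon\}\le C(1+\tau)^b(\varepsilon/\tau)^2.$$

PROOF. We may assume $x=\tau/\varepsilon\ge1$. Let $R\ge1$ and $H=\{[W]\le\tau R\}$. On $H$ we have $g_W\ge e^{-\tau R}\ge1-\tau R$, so $|G_W[0,u]-u|\le\tau R$ for all $u$.

The functions

$$u\mapsto G_{m,s}[0,u]-u=\Phi\{(\Phi^{-1}(u)-m)/s\}-u$$

arise from a two-dimensional vector space by a monotone transformation and the addition of a fixed function. They therefore form a VC-subgraph class. So, for an absolute integer $v$, those bounded by $2\tau R$ can be covered by $C(xR)^v$ balls of radius $\varepsilon$ in $L^1[0,1]$ [van der Vaart and Wellner (1996), Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18].

Put $r=v+3$ and $\mathsf T(G)=(\int\phi_j\,dG)_{1\le j\le r}$. Integration by parts gives

$$\int\phi_j\,dG=-\int\phi_j'(u)(G[0,u]-u)\,du.$$

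Hence, on $H\cap\{d(W)<\varepsilon\}$, the vector $\mathsf T(G_W)$ lies in a nonrandom set of volume at most $C(xR)^v\varepsilon^r$.

Condition on $\psi_j$ for $j>r$. The map $(\psi_1,\dots,\psi_r)\mapsto\mathsf T(G_W)$ is the gradient of a strictly convex function, so it is injective. Its Jacobian matrix is the covariance matrix of $\phi_1,\dots,\phi_r$ under $G_W$.

Since $\max g_W\ge1$, on $H$ we have $g_W\ge1/e$ on an interval $I$ of length $\delta=(1+\tau R)^{-2/\rho}$. By rescaling and equivalence of norms, every polynomial $f$ of degree at most $r$ satisfies $\int_If^2\ge c\delta^{2r+1}\int_0^1f^2$. So the Jacobian determinant is at least $c\delta^{r(2r+1)}$ on $H$.

The density of $(\psi_1,\dots,\psi_r)$ is at most $C\tau^{-r}$. With $b=2r(2r+1)/\rho$, a change of variables gives

$$\pi_\tau(H\cap\{d(W)<\varepsilon\})\le C(xR)^vx^{-r}(1+\tau R)^b\le C(1+\tau)^bx^{-3}R^{v+b}.$$

Take $R=x^{1/(v+b)}$. Lemma 2.1 then gives $\pi_\tau(H^c)\le Cx^{-2}$, and the result follows. □

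For centered $w\in L^2[0,1]$ put $\mathbb G_nw=n^{-1/2}\sum_iw(\Phi(Y_i))$, and let $\|w\|$ be the $L^2$ norm.

LEMMA 4.5. *Let the data be standard normal, and let $w$ be continuous and centered. Then $E_0\Lambda_n(w/\sqrt n)^2\le\exp(2\|w\|_\infty^2)$ and*

$$\Lambda_n(w/\sqrt n)=\exp\{\mathbb G_nw^\perp-\|w^\perp\|^2/2\}+o_P(1).$$

PROOF. Let $R_n=\prod_ig_{w/\sqrt n}(\Phi(Y_i))$. Hoeffding's lemma gives $E_0R_n^2\le\exp(2\|w\|_\infty^2)$. Expanding the normalizing constant gives

$$R_n=\exp\{\mathbb G_nw-\|w\|^2/2+o(1)\}.$$

This settles the case of known $\theta$. For unknown $\theta$ we have $\Lambda_n(w/\sqrt n)=E_0(R_n|z)$, which gives the moment bound.

There are statistics $U_n$, depending only on $z$, with $U_n=\mathbb G_nw^\perp+o_P(1)$. To see this, suppose first that $w\circ\Phi=f-\int f\varphi$, with $f$ smooth and compactly supported. Taylor expansion gives

$$n^{-1/2}\sum_iw(\Phi(z_i))=\mathbb G_nw-\sqrt n\,\bar Y\int f'\varphi-\sqrt n(S-1)\int xf'\varphi+o_P(1).$$

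Now $\int f'\varphi=\int xf\varphi$, $\int xf'\varphi=\int(x^2-1)f\varphi$ and $S-1=(\overline{Y^2}-1)/2+O_P(1/n)$. So the right side is $\mathbb G_nw^\perp+o_P(1)$. Such $w$ are dense among the centered elements of $L^2$, and $E_0(\mathbb G_nw^\perp)^2\le\|w\|^2$. A diagonal argument gives $U_n$ in general.

Put

$$V_n=\exp\{U_n-\|w^\perp\|^2/2\},\qquad V_n'=\exp\{\mathbb G_n(w-w^\perp)-\|w-w^\perp\|^2/2\}.$$

Then $R_n=V_nV_n'+o_P(1)$. The variable $V_n'$ is a function of $(\bar Y,S)$, so it is independent of $z$. The pair $(V_n,V_n')$ converges in law to a pair $(V,V')$ of independent variables with mean $1$. Conditioning on $z$ and using the uniform integrability of $R_n$, we find

$$\begin{aligned}
E_0\big|E_0(R_n|z)-(V_n\wedge K)E_0(V_n'\wedge K)\big|&\le E_0\big|R_n-(V_n\wedge K)(V_n'\wedge K)\big|\\
&\to1-E(V\wedge K)\,E(V'\wedge K).
\end{aligned}$$

Letting $K\to\infty$ shows that $E_0(R_n|z)=V_n+o_P(1)$. □

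PROOF OF CASE (iii) OF THEOREM 4.1. The substitution $\tau=t/\sqrt n$ gives

$$\frac{\sqrt n}{B_n}=\int_0^\infty p_\tau(t/\sqrt n)\int\Lambda_n(tw/\sqrt n)\,\pi_1(dw)\,dt=I_n(T)+J_n(T),$$

where $I_n(T)$ is the part with $t\le T$.

We first bound $J_n(T)$. Let

$$A_n=\Big\{x:\inf_{m,s}d_1(\mathbb P_x,N(m,s^2))<K/\sqrt n\Big\}.$$

If $X'$ is a sample from $Q_W$, then $X'\in A_n$ implies $d(W)<(K+D_n)/\sqrt n$, where $D_n=\sqrt n\,d_1(\mathbb P_{X'},Q_W)$. The variable $D_n$ is distribution free, and hence independent of $W$. By (4) and $d_1\le d_L$, we have $ED_n^2\le C$. Lemma 4.4 now gives

$$\int Q_w^n(A_n)\,\pi_\tau(dw)\le\frac{C(1+K^2)(1+\tau)^b}{n\tau^2}. \tag{15}$$

The set $A_n$ is invariant under changes of location and scale. So Lemma 3.1(a) and the conditions on $p_\tau$ give

$$E_0[J_n(T)1_{A_n}(Y)]\le C(1+K^2)(T^{-1}+n^{-1/2}).$$

Also $\Pr(Y\notin A_n)\le C/K^2$. Hence, for every $\delta>0$,

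$$\lim_{T\to\infty}\limsup_n\Pr\{J_n(T)>\delta\}=0. \tag{16}$$

Next consider $I_n(T)$. Since $E_0\Lambda_n=1$, replacing $p_\tau(t/\sqrt n)$ by $p_\tau(0)$ changes it by $o_P(1)$. Let $e_j$ be orthonormal eigenfunctions corresponding to the $\nu_j$. They form a basis for the space of all $w^\perp$. Put

$$\Lambda(w)=\exp\Big\{\sum_j\langle w,e_j\rangle Z_j-\|w^\perp\|^2/2\Big\}.$$

By Lemma 4.5, the finite-dimensional distributions of $\Lambda_n(\cdot/\sqrt n)$ converge to those of $\Lambda$.

We pass to the integrals by a standard device [compare Cremers and Kadelka (1986)]. The set $\|w\|_\infty>K$ contributes $T\pi_1(\|w\|_\infty>K)$ to the mean of either integral, and this is small for large $K$. On the remaining set both integrands have uniformly bounded second moments. Replace each integral over this set by a Monte Carlo average at $N$ independent points $(t,w)$. The mean square error is $O(1/N)$, uniformly in $n$, and for fixed $N$ the averages converge in law. Therefore

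$$I_n(T)\xrightarrow{d}I(T):=p_\tau(0)\int_0^T\int\Lambda(tw)\,\pi_1(dw)\,dt.$$

Under $\pi_1$ the coordinates $\langle w,e_j\rangle$ are independent $N(0,\nu_j)$. A Gaussian integration shows that the conditional mean of the inner integral, given $Z_1,\dots,Z_N$, is the product of the first $N$ factors in (3). By martingale convergence, the inner integral is the infinite product.

By (16), $\sqrt n/B_n$ is tight. It dominates $I_n(T)$ for every $T$, so $I(\infty)<\infty$ almost surely. Clearly $I(\infty)>0$. Letting $T\to\infty$ and using (16) proves (3).

Finally, $B_n^{-1}$ is a nonnegative martingale under the null. It is the likelihood ratio of the sample when $\theta$ is known. Otherwise it is the likelihood ratio of $z$, and the value of $z$ at stage $n+1$ determines its value at stage $n$. So $B_n^{-1}$ converges almost surely, and by (3) the limit is $0$. □

REMARK. For fixed $\tau$, (15) and the same martingale argument show that $B_n\to\infty$ almost surely under the null for every sequence satisfying (1). This includes geometric $c_j$.

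### 4.4. *The estimate of scale.*

The proofs also confirm the explanation given in the Introduction.

COROLLARY 4.1. *Let $\theta$ be unknown and let $P=N(\mu_0,\sigma_0^2)$.*

(a) *If $\tau$ is fixed and $c_j=j^k$ with $k>5/2$, then there is a $K$ such that, almost surely,*

$$\Pi\big\{K^{-1}n^{1/(10k-1)}\le\sigma/\sigma_0\le Kn^{1/(10k-1)}\,\big|\,Y\big\}\to1.$$

(b) *If $\tau$ has a hyperprior and* (1) *holds, then for every $K_n\to\infty$,*

$$\Pi\big\{|\mu-\mu_0|+|\sigma-\sigma_0|>K_n/\sqrt n\,\big|\,Y\big\}\to0\quad\text{in probability}.$$

PROOF. Take $(\mu_0,\sigma_0)=(0,1)$. For (a), let $L=\lceil an^{4/(10k-1)}\rceil$. By the upper bound in case (ii), we can choose $a$ so large that $B_ne^{-cL}\to0$ almost surely, with $c$ as in (9).

By (11), any pair satisfying (5) and (6) then has $\ell\asymp L^{-1/4}$ and $u_0$ bounded away from $0$. So $m$ is bounded and $s\asymp n^{-1/(10k-1)}$. Apply (9) with $T_n=\{(m,s):sn^{1/(10k-1)}\notin[K^{-1},K]\}$ and $K$ large.

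For (b), let $A$ be the set of $x$ whose mean $a$ and standard deviation $b$ satisfy $|a|+|b-1|>K_n/\sqrt n$. Then $Q_0^n(A)\to0$. The bound on $E_0R_n^2$ in Lemma 4.5 gives $Q_{w/\sqrt n}^n(A)\to0$ for each $w$. By Lemma 3.1(a) and dominated convergence,

$$\sqrt nB_n^{-1}\Pi(X\in A,\ \tau\le T/\sqrt n\,|\,Y)\to0$$

in mean. The remaining values of $\tau$ contribute at most $J_n(T)$. By (16) and (3), $\Pi(X\in A|Y)\to0$ in probability. The vector $X$ has mean $(\bar Y-\mu)/\sigma$ and standard deviation $S/\sigma$. Since $K_n$ is arbitrary, (b) follows. □

## 5. Discussion.

The three versions of the test considered here are all consistent, but under the null they report evidence on different scales. In particular, the version with $\theta$ and $\tau$ fixed is a poor guide to the size of the Bayes factor in the other two.

With the hyperprior, the infinite-dimensional alternative is penalized by $\frac12\log n+O_P(1)$, as if it had one extra parameter. The hyperprior enters the limit (3) only through $p_\tau(0)$. Doubling the scale of the half-normal therefore doubles $B_n$ asymptotically, in distribution. The limit also supplies asymptotic critical values if $B_n$ is used as a test statistic.

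Tokdar, Jiang and Cunningham (2022) observe, for a related heavy-tailed model, that scale and shape are not separately identified and that the prior favors some representations over others. Corollary 4.1 quantifies this effect for the normal family.

Some questions remain open. We have not found the leading constants in case (ii), the logarithmic factors for $k\le5/2$, or the null rate for fixed $\tau$ and geometric $c_j$. All our results concern the untruncated series. The derivation of the exponent $4/(10k-1)$ uses the quadratic form of the normal log density, and other location-scale families may behave differently.

## APPENDIX

We use the following facts about Legendre polynomials [Szegő (1975), Sections 4.21 and 4.3 and Theorem 7.32.2]. For $j\ge1$ and $r=0,1,2$,

$$|\phi_j^{(r)}(u)|\le C\min\big\{j^{2r+1/2},\ j^r\{u(1-u)\}^{-r/2-1/4}\big\}. \tag{17}$$

For $f=\sum f_j\phi_j\in C^q[0,1]$,

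$$\int_0^1\{u(1-u)\}^q f^{(q)}(u)^2\,du=\sum_{j\ge q}\frac{(j+q)!}{(j-q)!}f_j^2. \tag{18}$$

PROOF OF LEMMA 2.1. By scaling we may take $\tau=1$. Choose $\rho'$ with $\rho<\rho'<\min(k-1,2)$. By (1) and (17),

$$E\{W(u)-W(u')\}^2\le C\sum_jj^{-1-2\rho'}\min(1,j^4|u-u'|^2)\le C|u-u'|^{\rho'}.$$

Kolmogorov's criterion gives a version with $[W]<\infty$ almost surely, and the series converges uniformly to it by the Itô–Nisio theorem. Fernique's theorem gives $E\exp(c[W]^2)<\infty$ for some $c>0$. □

PROOF OF LEMMA 4.1. (a) We have $\|f\|_0^2\le C\delta$. By (18), $\|f\|_q^2\le C(\delta+u_0^q\delta^{1-2q})\le Cu_0^q\delta^{1-2q}$. The result follows from Hölder's inequality in the form $\|f\|_k\le\|f\|_0^{1-k/q}\|f\|_q^{k/q}$.

(b) The variance is at most $C\sum_jj^{-2\rho-2}\{\Delta_h^2\phi_j(u)\}^2$. On $[u/2,3u/2]$, (17) gives

$$\phi_j^2\le Cu^{-1/2},\qquad(\phi_j'')^2\le C\min(j^9,j^4u^{-5/2}).$$

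If $3/2<\rho<2$, we split the sum at $j=u^{-1/2}$ and obtain the bound

$$Ch^4\sum_jj^{-2\rho-2}\min(j^9,j^4u^{-5/2})\le Ch^4u^{\rho-4}.$$

If $\rho<3/2$, we split it at $j=\sqrt u/h$ and obtain

$$Cu^{-1/2}\sum_jj^{-2\rho-2}\min(1,j^4h^4u^{-2})\le Cu^{-1/2}(h/\sqrt u)^{2\rho+1}=C(h/u)^{2\rho+1}u^\rho.$$

(c) Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the covariance operator of $W$ in $L^2(J)$. Put $F_0=\sum_i\log(1+t\gamma_i)$. Since $E\exp(-\frac t2\int_JW^2)=e^{-F_0/2}$,

$$\pi\Big(t\int_JW^2\le F_0+2\Big)\ge(1-e^{-1})e^{-F_0/2}.$$

It remains to bound $F_0$. Always $\gamma_i\le\tau^2$. We claim that $\gamma_i\le C(|J|/i)^{2k}$ for $i>q$. This is clear when $J=[0,1]$.

Otherwise, divide $J$ into $N$ cells of length $\delta=|J|/N$. Let $\mathcal P$ be the $qN$-dimensional space of functions that are polynomials of degree less than $q$ on each cell. Split a centered $f$ as $f_-+f_+$, where $f_-$ contains the Legendre terms with $j\le1/\delta$. Then $\|f_+\|_0\le\delta^k\|f\|_k$. By Taylor's formula on each cell and (18), the distance in $L^2(J)$ from $f_-$ to $\mathcal P$ is at most

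$$C\delta^q\|f_-^{(q)}\|_{L^2(J)}\le C\delta^q\|f_-\|_q\le C\delta^k\|f\|_k.$$

So the Cameron–Martin unit ball lies within $C\delta^k$ of $\mathcal P$. The min–max principle gives $\gamma_{qN+1}\le C(|J|/N)^{2k}$, which proves the claim. Consequently

$$F_0\le q\log(1+t\tau^2)+\int_0^\infty\log\{1+Ct(|J|/x)^{2k}\}\,dx\le C\{\log(2+t)+|J|t^{1/(2k)}\}.\qquad\square$$
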